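# A Short Proof of Asymptotic Normality for the Divide-and-Conquer Estimator under Weak Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alaya (2026) proves that the Divide-and-Conquer (DaC) estimator for time-series regressions with finite-horizon feedback is asymptotically normal, even if the number of regressors grows in proportion to the sample size. That proof rotates the regressors and then appeals to a central limit theorem for linear-quadratic forms. We give a self-contained proof that needs neither step. Once the errors are grouped by subsample, the leading term is a sum of finitely many linear forms, each with weights determined by the earlier groups. Lyapunov's classical estimate then applies to them one after another. The proof uses two short lemmas, delivers the same variance and requires fewer assumptions. Two more lemmas recover both of Alaya's theorems on conservative inference.

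## 1 Introduction

When regression errors feed back into later regressors, the regressors cannot be treated as fixed. Mikusheva and Sølvsten (2025) show that, with many regressors, such feedback can make ordinary least squares (OLS) inconsistent. For feedback lasting at most $h$ periods, Alaya (2026) removes the bias by averaging OLS over $h+1$ interlaced subsamples. The central result of that paper, its Theorem 2, is that a linear contrast of this DaC estimator is asymptotically normal. The difficulty is that the subsample estimators remain dependent in the limit, because the errors of each subsample enter the regressors of the others.

This paper proves the theorem from two observations. First, the OLS weight vector for a contrast $r$ is the unique solution of $\mathbf X'w=r$ in the column space of $\mathbf X$. To approximate it, we take a vector in that space which solves the equation in expectation. Second, the resulting statistic never multiplies two errors from the same subsample. If the errors are revealed one subsample at a time, every increment is conditionally a weighted sum of independent variables. There are only $h+1$ increments, so the textbook proof of Lyapunov's theorem can be applied to each. A single variance bound controls both steps.

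The closest work is Alaya (2026), which contains the only earlier proof that we know of. It rests on nine lemmas. They include a rotation adapted from Mikusheva and Sølvsten (2025), an expansion of an inverse Gram matrix, trace formulas for the variance, and Corollary A2.8 of Sølvsten (2020), which is quoted without proof and supplies the normal limit. That corollary belongs to a literature on quadratic forms that includes Whittle (1964), de Jong (1987) and Mikusheva, Sølvsten, and Jing (2026). We use no result from this literature. The only limit theorem we quote is Lévy's continuity theorem, and the whole argument is in Appendices A.1 and A.2.

Several ingredients are borrowed. The model, the estimators and the approximating statistic are Alaya's. Our matrix $\mathbf S_{(v)}$ is an analogue of the matrix $\bar S$ of Mikusheva and Sølvsten (2025). Adding up conditionally normal increments is the usual mechanism of martingale limit theory (Hall and Heyde 1980), and Chen and Rao (2007) use a two-step version in survey sampling. What we add is the grouping that makes this mechanism elementary here, together with the direct treatment of the weights.

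We also shorten the proofs of Alaya's Theorems 3 and 4 on inference, which originally take 21 further lemmas. There we keep two of Alaya's ideas: pairing the covariance terms, and comparing the variance estimates with versions built on a non-random projection.

**General notation.** Limits refer to $T\to\infty$, and dependence on $T$ is suppressed. The positive constants $c$ and $C$ do not depend on $T$ and may change from line to line. We write $a\asymp b$ if $c\le a/b\le C$ for large $T$.

**Matrix notation.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_4$ and $\|\cdot\|_\infty$ are the usual vector norms. The entrywise product is $\odot$, and $e_t$ is the $t$th coordinate vector.

## 2 The Divide-and-Conquer estimator

The data satisfy $y_t=x_t'\beta+\varepsilon_t$ for $t=1,\dots,T$, where $x_t\in\mathbb R^K$ and $T=(h+1)\bar T$. The target is $r'\beta$ for a non-random vector $r$. For $1-h\le v\le h+1$, let

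$$\varepsilon_{(v)}=(\varepsilon_v,\varepsilon_{v+(h+1)},\dots,\varepsilon_{v+(\bar T-1)(h+1)})'.$$

For $v\ge1$, these periods form subsample $v$, whose regressors and outcomes are stacked in $\mathbf X_{(v)}$ and $y_{(v)}$. The subsample containing period $t$ is $u(t)$.

The DaC estimator $\hat\beta$ is the average of the $h+1$ subsample OLS estimators. Thus

$$(h+1)\,r'(\hat\beta-\beta)=\sum_{v=1}^{h+1}w_{(v)}'\varepsilon_{(v)},\qquad w_{(v)}:=\mathbf X_{(v)}(\mathbf X_{(v)}'\mathbf X_{(v)})^{-1}r. \tag{1}$$

Every random matrix that we invert will be shown to be invertible with probability approaching one. Where it is not, its inverse may be read as zero.

## 3 Asymptotic theory

Three assumptions are maintained throughout. The matrix $\tilde{\mathbf X}_{(v)}$ stacks the vectors $\tilde x_t'$ of subsample $v$.

**Assumption *Feedback Decomposition*.** *The horizon $h$ is fixed, and $x_t=\tilde x_t+\sum_{l=1}^h\alpha_l\varepsilon_{t-l}$ for non-random vectors $\tilde x_t$ and $\alpha_l$.*

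**Assumption *Bounds*.** *For large $T$, all eigenvalues of each $\tilde{\mathbf X}_{(v)}'\tilde{\mathbf X}_{(v)}/\bar T$ lie in $[c,C]$. Moreover, $c\le\|r\|\le C$ and $\|\alpha_l\|\le C$.*

**Assumption *Regular Errors*.** *The errors $\varepsilon_{1-h},\dots,\varepsilon_T$ are independent with mean zero, variances $\sigma_t^2\ge c$ and $\mathbb E[\varepsilon_t^4]\le C$.*

These follow from Alaya's assumptions of the same names. In particular, given the eigenvalue bounds, Alaya's lower bound on $r'(\tilde{\mathbf X}_{(v)}'\tilde{\mathbf X}_{(v)}/\bar T)^{-1}r$ is equivalent to $\|r\|\ge c$.

To define the asymptotic variance, let $\mathbf A=(r,\alpha_1,\dots,\alpha_h)'$. Let $\mathbf M_{(v)}$ be the orthogonal projection onto the orthogonal complement of $\{\tilde{\mathbf X}_{(v)}d:\mathbf Ad=0\}$, which is non-random. With $\tau_{v,l}:=\mathbb E\|\mathbf M_{(v)}\varepsilon_{(v-l)}\|^2$, put

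$$\mathbf S_{(v)}:=\tilde{\mathbf X}_{(v)}'\tilde{\mathbf X}_{(v)}+\sum_{l=1}^h\tau_{v,l}\alpha_l\alpha_l',\qquad b_{(v)}:=\mathbf S_{(v)}^{-1}r,\qquad \bar w_{(v)}:=\mathbf M_{(v)}\mathbf X_{(v)}b_{(v)}.$$

Replacing $w_{(v)}$ by $\bar w_{(v)}$ in (1) leads to

$$U_v:=\bar w_{(v)}'\varepsilon_{(v)},\qquad U:=\sum_{v=1}^{h+1}U_v,\qquad \Sigma_v:=\operatorname{Var}(U_v),\qquad \Sigma:=\operatorname{Var}(U).$$

Alaya defines these quantities in rotated coordinates. Appendix B checks that the definitions agree exactly under the hypotheses of Alaya's Theorem 2.

**Theorem 1** (Consistency)**.** *Under the maintained assumptions, $(h+1)r'(\hat\beta-\beta)=U+O_p(T^{-1})$ and $\Sigma\asymp T^{-1}$. In particular, $r'(\hat\beta-\beta)\xrightarrow{p}0$.*

Normality requires that no single period dominate. Let $f_t:=\mathbf A(\tilde{\mathbf X}_{(u(t))}'\tilde{\mathbf X}_{(u(t))}/\bar T)^{-1}\tilde x_t$.

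**Assumption *No Influential Observations*.** $\max_t\|f_t\|=o(T^{1/2})$.

**Theorem 2** (Asymptotic normality)**.** *Under the maintained assumptions and Assumption* No Influential Observations,

$$\frac{r'(\hat\beta-\beta)}{\sqrt{\Sigma/(h+1)^2}}\xrightarrow{d}N(0,1).$$

This contains Alaya's Theorem 2, which also assumes that the $\varepsilon_t/\sigma_t$ are identically distributed, that $K\ge h+1$ and $\limsup K/\bar T<1$, and that $\lambda_{\min}(\mathbf{AA}')\ge c$. The last condition fails, for example, when the regressor of interest is the only one that receives feedback. A footnote in Alaya's paper suggests avoiding it through a modified leverage condition. Here it is simply omitted.

For inference, the vector $s_{(v)}$ of variances of $\varepsilon_{(v)}$ has to be estimated. Let $\mathbf H_{(v)}=\mathbf I-\mathbf X_{(v)}(\mathbf X_{(v)}'\mathbf X_{(v)})^{-1}\mathbf X_{(v)}'$. Both estimators used by Alaya can be written as

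$$\hat s_{(v)}=(\mathbf P\odot\mathbf H_{(v)})^{-1}\big(\mathbf Py_{(v)}\odot\mathbf H_{(v)}y_{(v)}\big).$$

The choice $\mathbf P=\mathbf H_{(v)}$ follows Cattaneo, Jansson, and Newey (2018), and $\mathbf P=\mathbf I$ follows Jochmans (2022). The sandwich estimator of $\Sigma_v$ is $\hat\Sigma_v=(w_{(v)}\odot w_{(v)})'\hat s_{(v)}$.

Let $\mathbf D$ have ones on its first subdiagonal and zeros elsewhere. For $v<q$, set

$$\begin{aligned}
\hat c_{v,q}&=\hat s_{(v)}'\big((\mathbf H_{(v)}\mathbf D)\odot\mathbf H_{(q)}\big)\hat s_{(q)},\\
\hat d_{v,q}&=\hat s_{(v)}'(\mathbf H_{(v)}\odot\mathbf H_{(v)})(\mathbf D+e_1e_1')\hat s_{(q)},\\
\hat d_{q,v}&=\hat s_{(v)}'(\mathbf H_{(q)}\odot\mathbf H_{(q)})\hat s_{(q)}.
\end{aligned}\tag{2}$$

Alaya's correction for dependence between subsamples is

$$\hat\Lambda=\min\Big\{1,\ \max_{v<q}|\hat c_{v,q}|\big/(\hat d_{v,q}\hat d_{q,v})^{1/2}\Big\},$$

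where an empty maximum is zero. The remaining assumptions are also Alaya's, with the rank condition moved into the first.

**Assumption *Bounded Leverage*.** $\lambda_{\min}(\mathbf{AA}')\ge c$ *and* $\sum_t\|f_t\|^4\le CT$.

**Assumption *Sub-One-Half Leverage*.** *For all $t$,* $\ell_t:=\tilde x_t'(\tilde{\mathbf X}_{(u(t))}'\tilde{\mathbf X}_{(u(t))})^{-1}\tilde x_t\le\frac12-c$.

**Assumption *Bounded Fitted Values*.** $\|\beta\|\le C$, $\max_t(\tilde x_t'\beta)^2=o(T)$, *and* $\alpha_l'\beta=o(1)$ *for each $l$.*

**Assumption *Leave-One-Out Conditioning*.** *For all $t$,* $\lambda_{\min}(\tilde{\mathbf X}_{(u(t))}'\tilde{\mathbf X}_{(u(t))}-\tilde x_t\tilde x_t')\ge c\bar T$.

**Theorem 3** (Conservative inference)**.** *Let the maintained assumptions and Assumption* Bounded Leverage *hold. Suppose that either*

*(a) $\mathbf P=\mathbf H_{(v)}$ and Assumption* Sub-One-Half Leverage *holds, or*

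*(b) $\mathbf P=\mathbf I$ and Assumptions* Bounded Fitted Values *and* Leave-One-Out Conditioning *hold.*

*Then, for $\alpha\in(0,1)$ and the standard normal quantile $z_{1-\alpha/2}$,*

$$\liminf_{T\to\infty}\mathbb P\left[|r'(\hat\beta-\beta)|\le\frac{z_{1-\alpha/2}}{h+1}\sqrt{(1+\hat\Lambda)\textstyle\sum_v\hat\Sigma_v}\right]\ge1-\alpha.$$

Cases (a) and (b) contain Alaya's Theorems 3 and 4, respectively.

## 4 Conclusion

The spacing that makes the DaC estimator unbiased also explains its normality. The leading term is affine in the errors of any one subsample when the others are held fixed. Normality therefore follows from $h+1$ applications of the classical argument for sums of independent variables.

## A Proofs

Let $\xi$ collect the normalised errors $\xi_t=\varepsilon_t/\sigma_t$ for $1-h\le t\le T$. For $v=1,\dots,h+1$, *class $v$* consists of the periods in this range that are congruent to $v$ modulo $h+1$. It is subsample $v$ together with at most one pre-sample period. We write $\xi_{[v]}$ for the corresponding subvector of $\xi$.

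The vectors $\varepsilon_{(v)},\dots,\varepsilon_{(v-h)}$ come from different classes, so they are independent. In particular, $\varepsilon_{(v)}$ is independent of

$$\mathbf X_{(v)}=\tilde{\mathbf X}_{(v)}+\sum_{l=1}^h\varepsilon_{(v-l)}\alpha_l'. \tag{3}$$

When only one subsample is involved, we drop its index from everything except the errors.

Call a random vector *regular* if it has the form $g=a+\mathbf G\xi$, with $a$ and $\mathbf G$ non-random, $\|a\|=O(1)$ and $\|\mathbf G\|=O(T^{-1/2})$. By (3), $\mathbf Xd/\sqrt T$ is regular for every non-random unit vector $d$.

### A.1 Preliminary lemmas

**Lemma 1** (Regular vectors)**.** *If $g=a+\mathbf G\xi$ and $\bar g=\bar a+\bar{\mathbf G}\xi$ are regular and of equal length, then $\operatorname{Var}(g'\bar g)=O(T^{-1})$. Moreover, $\mathbb E|g_t|^p\le C(|a_t|^p+T^{-p/2})$ for $p\in\{3,4\}$.*

*Proof.* For non-random $d$ and $\mathbf F$, we have the standard bound

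$$\operatorname{Var}(d'\xi+\xi'\mathbf F\xi)\le C(\|d\|^2+\|\mathbf F\|_F^2). \tag{4}$$

Indeed, the centred variable is

$$\sum_td_t\xi_t+\sum_t\mathbf F_{tt}(\xi_t^2-1)+\sum_{j<t}(\mathbf F_{jt}+\mathbf F_{tj})\xi_j\xi_t,$$

and each of the three sums has uncorrelated terms. For the first claim, take $d=\bar{\mathbf G}'a+\mathbf G'\bar a$ and $\mathbf F=\mathbf G'\bar{\mathbf G}$. Then $\|d\|^2=O(T^{-1})$ and $\|\mathbf F\|_F^2\le(T+h)\|\mathbf F\|^2=O(T^{-1})$.

The second claim follows from $\mathbb E(d'\xi)^4\le\sum_td_t^4\,\mathbb E\xi_t^4+3\|d\|^4\le C\|d\|^4$, applied to the rows of $\mathbf G$. ∎

**Lemma 2** (The OLS weights)**.** *Under the maintained assumptions, the following hold for each subsample.*

*(i) The scalars $\gamma_l:=\alpha_l'b$ are $O(T^{-1})$, and*

$$\bar w=\tilde{\mathbf X}b+\sum_{l=1}^h\gamma_l\mathbf M\varepsilon_{(v-l)}. \tag{5}$$

*Here $\|\tilde{\mathbf X}b\|\asymp T^{-1/2}$, and $|\tilde x_t'b|\le C\|f_t\|/T$ for each period $t$ of the subsample. In particular, $\sqrt T\bar w$ is regular.*

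*(ii) $\mathbf X$ has full column rank with probability approaching one, and $\|w-\bar w\|=O_p(T^{-1})$.*

*Proof.* (i) Since $0\le\tau_l\le CT$, the eigenvalues of $\mathbf S$ lie in $[cT,CT]$. Hence $\|b\|\asymp T^{-1}$, which gives the orders of $\gamma_l$ and $\|\tilde{\mathbf X}b\|$. The equation $\mathbf Sb=r$ reads

$$\tilde{\mathbf X}'\tilde{\mathbf X}b=r-\sum_l\tau_l\gamma_l\alpha_l=\mathbf A'k,\qquad k:=(1,-\tau_1\gamma_1,\dots,-\tau_h\gamma_h)'. \tag{6}$$

Thus $\tilde x_t'b=f_t'k/\bar T$, with $\|k\|=O(1)$. Equation (6) also shows that $\tilde{\mathbf X}b$ is orthogonal to $\tilde{\mathbf X}d$ whenever $\mathbf Ad=0$. So $\mathbf M\tilde{\mathbf X}b=\tilde{\mathbf X}b$, and (5) follows from (3).

(ii) If $\mathbf Ad=0$, then $\mathbf Xd=\tilde{\mathbf X}d$. The column space of $\mathbf X$ therefore contains the range of $\mathbf I-\mathbf M$, and hence also $\bar w=\mathbf Xb-(\mathbf I-\mathbf M)\mathbf Xb$. When $\mathbf X$ has full column rank, it follows that

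$$\bar w-w=\mathbf X(\mathbf X'\mathbf X)^{-1}\,(\mathbf X'\bar w-r).$$

We show that both factors are $O_p(T^{-1/2})$.

By (3), (5) and (6), $\mathbb E[\mathbf X'\bar w]=\tilde{\mathbf X}'\tilde{\mathbf X}b+\sum_l\tau_l\gamma_l\alpha_l=r$. For a non-random unit vector $d$, Lemma 1 applied to $\mathbf Xd/\sqrt T$ and $\sqrt T\bar w$ then gives $d'(\mathbf X'\bar w-r)=O_p(T^{-1/2})$. If $\mathbf Ad=0$, this quantity is exactly zero, because $\mathbf{MX}d=0$ and $r'd=0$. Letting $d$ run through an orthonormal basis of the row space of $\mathbf A$, which has at most $h+1$ elements, we obtain $\|\mathbf X'\bar w-r\|=O_p(T^{-1/2})$.

For the other factor, let $\mathbf L=(\tilde{\mathbf X}'\tilde{\mathbf X})^{-1}\tilde{\mathbf X}'$, so that $\|\mathbf L\|=O(T^{-1/2})$ and $\|\mathbf L\|_F=O(1)$. By (3),

$$\mathbf{LX}=\mathbf I+\mathbf N,\qquad \mathbf N:=\sum_l\mathbf L\varepsilon_{(v-l)}\alpha_l'.$$

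Taking second moments shows that $\|\mathbf L\varepsilon_{(v-l)}\|=O_p(1)$ and $\alpha_l'\mathbf L\varepsilon_{(v-m)}=O_p(T^{-1/2})$. Every term of $\mathbf N^2$ contains a scalar of the latter kind. Hence $\|\mathbf N\|=O_p(1)$ and $\|\mathbf N^2\|=o_p(1)$. Since $(\mathbf I-\mathbf N)\mathbf{LX}=\mathbf I-\mathbf N^2$, on the event $\|\mathbf N^2\|\le\frac12$ we have

$$\|d\|\le2\|(\mathbf I-\mathbf N)\mathbf L\|\,\|\mathbf Xd\|\qquad\text{for all }d.$$

On this event $\mathbf X$ has full column rank, and $\|\mathbf X(\mathbf X'\mathbf X)^{-1}\|\le2\|(\mathbf I-\mathbf N)\mathbf L\|=O_p(T^{-1/2})$. ∎

### A.2 Consistency and asymptotic normality

*Proof of Theorem 1.* Given $\mathbf X_{(v)}$, the variable $(w_{(v)}-\bar w_{(v)})'\varepsilon_{(v)}$ has mean zero and variance at most $C\|w_{(v)}-\bar w_{(v)}\|^2=O_p(T^{-2})$. By (1) and Chebyshev's inequality, $(h+1)r'(\hat\beta-\beta)=U+O_p(T^{-1})$.

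By (5), $\sqrt TU$ is a linear form in the errors plus the $h(h+1)$ terms $\sqrt T\gamma_{v,l}\,\varepsilon_{(v)}'\mathbf M_{(v)}\varepsilon_{(v-l)}$. Each of these couples two different classes through a matrix of norm $O(T^{-1/2})$. Assign it to whichever of the two classes has the larger label. This gives

$$\sqrt TU=\sum_{v=1}^{h+1}g_v'\xi_{[v]},\qquad g_v=a_v+\sum_{q<v}\mathbf G_{vq}\xi_{[q]},\qquad\|\mathbf G_{vq}\|=O(T^{-1/2}). \tag{7}$$

The entry of $a_v$ for period $t$ is $\sqrt T\sigma_t\tilde x_t'b_{(v)}$ if $t\ge1$, and zero otherwise. By Lemma 2(i), $\|a_v\|\asymp1$. So $g_v$ is regular and $m_v:=\mathbb E\|g_v\|^2\asymp1$.

Because $g_v$ depends only on earlier classes, the summands in (7) have mean zero and are uncorrelated. Therefore $\mathbb EU=0$ and $T\Sigma=\sum_vm_v\asymp1$. Consistency follows from Chebyshev's inequality. ∎

*Proof of Theorem 2.* The variable $\xi_t$ shares its first two moments with a standard normal variable and has a bounded third absolute moment. Taylor's theorem thus gives $|\mathbb Ee^{ix\xi_t}-e^{-x^2/2}|\le C|x|^3$ for all real $x$. For complex numbers of modulus at most one, $|\prod p_t-\prod q_t|\le\sum|p_t-q_t|$. Together these yield Lyapunov's estimate: for every non-random vector $d$,

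$$\big|\mathbb Ee^{id'\xi_{[v]}}-e^{-\|d\|^2/2}\big|\le C\sum_t|d_t|^3. \tag{8}$$

Fix $x\in\mathbb R$ and put $\theta=x/\sqrt{T\Sigma}=O(1)$. Let $Y_v=\sum_{q\le v}g_q'\xi_{[q]}$, with $Y_0=0$. Conditioning on the classes before $v$ fixes both $Y_{v-1}$ and $g_v$. Applying (8) with $d=\theta g_v$, and using that $e^{-y}$ is 1-Lipschitz for $y\ge0$, we get

$$\big|\mathbb Ee^{i\theta Y_v}-e^{-\theta^2m_v/2}\,\mathbb Ee^{i\theta Y_{v-1}}\big|\le C|\theta|^3\sum_t\mathbb E|g_{v,t}|^3+\frac{\theta^2}2\,\mathbb E\big|\|g_v\|^2-m_v\big|.$$

By Lemma 1, the right-hand side is $O(\|a_v\|_\infty\|a_v\|^2+T^{-1/2})$. This tends to zero, because $\|a_v\|_\infty\le CT^{-1/2}\max_t\|f_t\|$ by Lemma 2(i). Using the bound for $v=h+1,\dots,1$ gives

$$\mathbb Ee^{ixU/\sqrt\Sigma}=\mathbb Ee^{i\theta Y_{h+1}}=e^{-\theta^2\sum_vm_v/2}+o(1)=e^{-x^2/2}+o(1).$$

By Lévy's continuity theorem, $U/\sqrt\Sigma\xrightarrow{d}N(0,1)$. The remainder in Theorem 1 contributes $O_p(T^{-1})/\sqrt\Sigma=o_p(1)$. ∎

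The main theorem is now proved. The next two subsections are needed only for Theorem 3, and its assumptions are in force in both.

### A.3 Estimating variances of subsample estimators

We use a standard bound on entrywise products (Horn and Johnson 1991, Chapter 5):

$$\|\mathbf F\odot\mathbf G\|\le\max_t\|\mathbf F_{t\cdot}\|\;\|\mathbf G\|. \tag{9}$$

To verify it, apply the Cauchy–Schwarz inequality to $x'(\mathbf F\odot\mathbf G)y=\sum_{t,j}(x_t\mathbf F_{tj})(\mathbf G_{tj}y_j)$ and bound each column norm of $\mathbf G$ by $\|\mathbf G\|$.

**Lemma 3** (Small weights)**.** *For each subsample, $\|w\|_4=O_p(T^{-3/4})$. Moreover, $\mathbf R:=\mathbf M-\mathbf H$ satisfies $\max_t\|\mathbf R_{t\cdot}\|=o_p(1)$ and $\|\mathbf R\varepsilon_{(v)}\|_\infty=o_p(1)$.*

*Proof.* By Lemmas 1 and 2(i),

$$\mathbb E\|\sqrt T\bar w\|_4^4\le CT^{-2}\sum_t(\|f_t\|^4+1)=O(T^{-1}).$$

The first claim follows from Lemma 2(ii), since $\|w-\bar w\|_4\le\|w-\bar w\|$. The upper bounds in Lemma 2 use only that $r$ is a row of $\mathbf A$. They therefore hold with any $\alpha_l$ as the contrast, keeping $\mathbf A$ and $\mathbf M$ unchanged. Hence the largest absolute entry of $\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf A'$ is $O_p(T^{-3/4})$.

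The matrix $\mathbf R$ is the orthogonal projection onto the part of the column space of $\mathbf X$ that is orthogonal to $\{\mathbf Xd:\mathbf Ad=0\}$. Its rank is at most $h+1$, and the columns of $\mathbf X'\mathbf R$ lie in the row space of $\mathbf A$. Consequently,

$$\mathbf R=\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf R=\big[\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf A'\big]\big[(\mathbf{AA}')^{-1}\mathbf A\mathbf X'\mathbf R\big].$$

The second bracket has norm $O_p(T^{1/2})$ by (3), so $\max_t\|\mathbf R_{t\cdot}\|=O_p(T^{-1/4})$. Finally, $\mathbf R=\mathbf R^2$ gives $\|\mathbf R\varepsilon_{(v)}\|_\infty\le\max_t\|\mathbf R_{t\cdot}\|\,\|\mathbf R\varepsilon_{(v)}\|$, and $\mathbb E[\|\mathbf R\varepsilon_{(v)}\|^2\mid\mathbf X]\le C(h+1)$. ∎

**Lemma 4** (Error variances)**.** *For each subsample, $\min_t\mathbf M_{tt}\ge c$, and there is a function $\check s$ of $\varepsilon_{(v)}$ alone such that:*

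*(i) $\|\check s\|=O_p(T^{1/2})$, and $p'(\check s-s)=o_p(T)$ for every random vector $p$ independent of $\varepsilon_{(v)}$ with $\|p\|=O_p(T^{1/2})$;*

*(ii) $\|\hat s-\check s\|=o_p(T^{1/2})$.*

*Proof.* Put $(\bar{\mathbf P},\mu)=(\mathbf M,0)$ in case (a) and $(\bar{\mathbf P},\mu)=(\mathbf I,\tilde{\mathbf X}\beta)$ in case (b). In both cases, $\|\mu\|^2=O(T)$ and $\|\mu\|_\infty^2=o(T)$. Define

$$\boldsymbol\Gamma=\bar{\mathbf P}\odot\mathbf M,\qquad\zeta=(\mu+\bar{\mathbf P}\varepsilon_{(v)})\odot\mathbf M\varepsilon_{(v)},\qquad\check s=\boldsymbol\Gamma^{-1}\zeta.$$

By (9), $\|\boldsymbol\Gamma\|\le1$. To bound the inverse, note that the range of $\mathbf I-\mathbf M$ lies in that of $\tilde{\mathbf X}$. Indexing rows by period, we therefore have $\mathbf M_{tt}\ge1-\ell_t$.

In case (a), $\mathbf M_{tt}\ge\frac12+c$, so that

$$\boldsymbol\Gamma_{tt}-\sum_{j\ne t}|\boldsymbol\Gamma_{tj}|=\mathbf M_{tt}(2\mathbf M_{tt}-1)\ge c.$$

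In case (b), $\boldsymbol\Gamma$ is diagonal with entries $\mathbf M_{tt}$. The Sherman–Morrison formula and $\|\tilde x_t\|^2\le\|\tilde{\mathbf X}\|^2\le CT$ give

$$(1-\ell_t)^{-1}=1+\tilde x_t'(\tilde{\mathbf X}'\tilde{\mathbf X}-\tilde x_t\tilde x_t')^{-1}\tilde x_t\le C.$$

In both cases $\mathbf M_{tt}\ge c$, and Gershgorin's theorem applied to the symmetric matrix $\boldsymbol\Gamma$ gives $\|\boldsymbol\Gamma^{-1}\|\le C$.

(i) We have $\mathbb E\zeta=\boldsymbol\Gamma s$, so $\mathbb E\check s=s$. For non-random $d$,

$$d'\zeta=(\mu\odot d)'\mathbf M\varepsilon_{(v)}+\varepsilon_{(v)}'\bar{\mathbf P}\operatorname{diag}(d)\mathbf M\varepsilon_{(v)}.$$

By (4), $\operatorname{Var}(d'\zeta)\le C(\|\mu\odot d\|^2+\|d\|^2)$. Thus $\operatorname{Var}(\zeta)$, and with it $\operatorname{Var}(\check s)$, has trace $O(T)$ and spectral norm $o(T)$. The trace bound gives the first claim. The spectral bound gives the second, by Chebyshev's inequality conditional on $p$.

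(ii) Write $\mathbf Py=\mu+\bar{\mathbf P}\varepsilon_{(v)}+\pi$, where $\pi=-\mathbf R\varepsilon_{(v)}$ in case (a) and $\pi=\sum_l(\alpha_l'\beta)\varepsilon_{(v-l)}$ in case (b). Since $\mathbf Hy=(\mathbf M-\mathbf R)\varepsilon_{(v)}$,

$$\mathbf Py\odot\mathbf Hy-\zeta=\pi\odot\mathbf M\varepsilon_{(v)}-\mathbf Py\odot\mathbf R\varepsilon_{(v)}.$$

Both $\|\mathbf Py\|$ and $\|\mathbf M\varepsilon_{(v)}\|$ are $O_p(T^{1/2})$. By Lemma 3, the second term on the right has norm $o_p(T^{1/2})$, and so has the first in case (a). In case (b), $\pi$ is independent of $\varepsilon_{(v)}$ and $\max_t\mathbb E\pi_t^2=o(1)$, so the first term has expected squared norm $o(T)$.

Finally, $\boldsymbol\Gamma-\mathbf P\odot\mathbf H$ equals $\mathbf R\odot(\mathbf M+\mathbf H)$ in case (a) and $\mathbf R\odot\mathbf I$ in case (b). Its norm is $o_p(1)$ by (9) and Lemma 3. Hence $(\mathbf P\odot\mathbf H)^{-1}$ exists with probability approaching one and differs from $\boldsymbol\Gamma^{-1}$ by $o_p(1)$ in norm. As $\|\zeta\|=O_p(T^{1/2})$, this proves (ii). ∎

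### A.4 Conservative inference

*Proof of Theorem 3.* We first bound $\Sigma$. For $v<q$, let

$$V_{v,q}=\varepsilon_{(v)}'\mathbf M_{(v)}\varepsilon_{(q-h-1)},\qquad V_{q,v}=\varepsilon_{(q)}'\mathbf M_{(q)}\varepsilon_{(v)}.$$

The variables $\varepsilon_t$ and $\varepsilon_j\varepsilon_t$, $j<t$, are mutually uncorrelated. Also, entry $j+1$ of $\varepsilon_{(q-h-1)}$ is entry $j$ of $\varepsilon_{(q)}$. Therefore

$$\begin{aligned}
c_{v,q}&:=\operatorname{Cov}(V_{v,q},V_{q,v})=s_{(v)}'\big((\mathbf M_{(v)}\mathbf D)\odot\mathbf M_{(q)}\big)s_{(q)},\\
d_{v,q}&:=\operatorname{Var}(V_{v,q})=s_{(v)}'(\mathbf M_{(v)}\odot\mathbf M_{(v)})s_{(q-h-1)},\\
d_{q,v}&:=\operatorname{Var}(V_{q,v})=s_{(v)}'(\mathbf M_{(q)}\odot\mathbf M_{(q)})s_{(q)}.
\end{aligned}\tag{10}$$

Let $\Lambda=\max_{v<q}|c_{v,q}|/(d_{v,q}d_{q,v})^{1/2}$. This is a maximum of absolute correlations, so $\Lambda\le1$.

By (5), $U_v$ is a linear form in $\varepsilon_{(v)}$ plus non-random multiples of the $V_{v,q}$, $q\ne v$. Among all these terms, only the multiples of $V_{v,q}$ and $V_{q,v}$ can be correlated, as no others involve the same two classes. Twice their covariance is at most $\Lambda$ times the sum of their variances. Summing over pairs gives

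$$\Sigma\le(1+\Lambda)\sum_v\Sigma_v. \tag{11}$$

Next, consider $\hat\Sigma_v$. The vector $p=T^2\,w\odot w$ is independent of $\varepsilon_{(v)}$, and $\|p\|=T^2\|w\|_4^2=O_p(T^{1/2})$ by Lemma 3. With $\boldsymbol\Phi=\operatorname{diag}(s_{(v)})^{1/2}$, Lemmas 4, 2 and 1 give, in that order,

$$T\hat\Sigma_v=T\|\boldsymbol\Phi w\|^2+o_p(1)=T\|\boldsymbol\Phi\bar w\|^2+o_p(1)=T\Sigma_v+o_p(1). \tag{12}$$

The last step uses that $\sqrt T\boldsymbol\Phi\bar w$ is regular, with expected squared norm $T\Sigma_v=O(1)$.

Now consider $\hat\Lambda$. Each estimate in (2) has the form $\hat s_{(v)}'\hat{\mathbf W}\hat s_{(q)}$. Let $\mathbf W$ be obtained from $\hat{\mathbf W}$ by replacing every $\mathbf H$ with the corresponding $\mathbf M$. By (9), $\|\mathbf W\|\le2$. Replacing one factor at a time, (9) and Lemma 3 give $\|\hat{\mathbf W}-\mathbf W\|=o_p(1)$. Lemma 4(ii), followed by two applications of Lemma 4(i), yields

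$$\hat s_{(v)}'\hat{\mathbf W}\hat s_{(q)}=\check s_{(v)}'\mathbf W\check s_{(q)}+o_p(T)=s_{(v)}'\mathbf W\check s_{(q)}+o_p(T)=s_{(v)}'\mathbf Ws_{(q)}+o_p(T).$$

The middle step is valid because $\mathbf W\check s_{(q)}$ is independent of $\varepsilon_{(v)}$. The vectors $(\mathbf D+e_1e_1')s_{(q)}$ and $s_{(q-h-1)}$ differ only in their first entries, which are bounded. Hence each estimate in (2) is within $o_p(T)$ of its counterpart in (10). Both variances in (10) are of exact order $T$, since $\|\mathbf M\|_F^2=\operatorname{tr}(\mathbf M)\asymp T$ by Lemma 4. It follows that $\hat\Lambda-\Lambda=o_p(1)$.

Combining this with (11), (12) and $\Sigma\asymp T^{-1}$, we obtain

$$(1+\hat\Lambda)\sum_v\hat\Sigma_v\ge(1-o_p(1))\,\Sigma.$$

Assumption *Bounded Leverage* implies $\max_t\|f_t\|=O(T^{1/4})$, so Theorem 2 applies. For every $\delta\in(0,1)$, the lower limit of the coverage probability is therefore at least $\mathbb P[|N(0,1)|\le(1-\delta)z_{1-\alpha/2}]$. Letting $\delta\downarrow0$ completes the proof. ∎

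## B Agreement with the original variance

This appendix only compares definitions and is not used in the proofs. Fix a subsample and suppose, as in Alaya's Theorem 2, that $\mathbf A$ has rank $h+1$. Alaya chooses an invertible matrix $\boldsymbol\Theta=(\boldsymbol\Theta_1,\boldsymbol\Theta_2)$, where $\boldsymbol\Theta_1$ has $h+1$ columns, such that $\boldsymbol\Theta'\tilde{\mathbf X}'\tilde{\mathbf X}\boldsymbol\Theta=\bar T\mathbf I$ and $\mathbf A\boldsymbol\Theta_2=0$. The leading term is then defined as

$$r'\boldsymbol\Theta_1\mathbf Q^{-1}\boldsymbol\Theta_1'\mathbf X'\mathbf M\varepsilon_{(v)},\qquad\mathbf Q=\mathbb E[\boldsymbol\Theta_1'\mathbf X'\mathbf M\mathbf X\boldsymbol\Theta_1],$$

with $\mathbf M$ the annihilator of $\tilde{\mathbf X}\boldsymbol\Theta_2$.

The columns of $\boldsymbol\Theta_2$ span the null space of $\mathbf A$, so this $\mathbf M$ is ours. Since $\mathbf M\tilde{\mathbf X}\boldsymbol\Theta_1=\tilde{\mathbf X}\boldsymbol\Theta_1$, equation (3) gives $\mathbf Q=\bar T\mathbf I+\sum_l\tau_l\boldsymbol\Theta_1'\alpha_l\alpha_l'\boldsymbol\Theta_1$. Hence $\boldsymbol\Theta'\mathbf S\boldsymbol\Theta$ is block diagonal with blocks $\mathbf Q$ and $\bar T\mathbf I$. As $\boldsymbol\Theta_2'r=0$, it follows that $b=\mathbf S^{-1}r=\boldsymbol\Theta_1\mathbf Q^{-1}\boldsymbol\Theta_1'r$. Alaya's leading term is thus $b'\mathbf X'\mathbf M\varepsilon_{(v)}=U_v$, and the two definitions of $\Sigma$ coincide.
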